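\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\wn}[1]{\|#1\|_{\lambda}}

\title{Gradient Tracking with Adaptive Consensus:\\ A short proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient tracking for smooth strongly convex problems over a network whose doubly stochastic mixing matrices change with time. The main theorem of Shah, Berahas and Bollapragada on their method \texttt{AC-GT} asserts linear convergence with a step size of order $1/(L\tau^2)$, where $\tau$ is the length of a window over which the network mixes. We give a short, self-contained proof of this theorem. One estimate for perturbed averaging, applied twice, bounds the consensus error by the gradients, and cocoercivity absorbs this bound in a single telescoping sum. The proof uses no function values, block matrices or Lyapunov function. It also weakens the hypotheses and improves the rate factor from $1-\alpha\mu/4$ to $1-\alpha\mu$.
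\end{abstract}

\section{Introduction}

In decentralized optimization, $n$ nodes cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ knows the $L$-smooth and $\mu$-strongly convex function $f_i$. To save communication, Shah, Berahas and Bollapragada \cite{SBB} prune the edges of the network periodically and run gradient tracking on the pruned graphs. They call the method Adaptive Consensus based Gradient Tracking (\texttt{AC-GT}). Their main theorem \cite[Section 3.1]{SBB}, restated here as Corollary~\ref{cor}, says that the average iterate converges linearly when products of $\tau$ consecutive mixing matrices are close to exact averaging.

The difficulty in such a theorem is that the consensus error and the optimization error feed each other. The usual remedy is to bound each error in terms of both and then solve the coupled inequalities. We avoid this by comparing both errors with one sequence, the local gradients minus their values at the solution, and by never bounding that sequence in terms of the errors. The consensus error is then the output of a linear recursion, and estimating it requires no property of the $f_i$. Summed over time, its effect on the optimization error is of order $\alpha^2\tau^2$ times the squared norm of this sequence, where $\alpha$ is the step size. Cocoercivity gives a decrease of $\alpha/L$ times the same quantity. The decrease is larger as soon as $\alpha L\tau^2$ is small.

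\subsection{Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{SBB} at full strength. The whole argument consists of Lemma~\ref{lem:avg}, its application in Lemma~\ref{lem:cons}, and the summation in Theorem~\ref{thm}. The only facts about convex functions that we quote are the two textbook inequalities \eqref{convex}.
\item The same argument gives a stronger statement. A window has to contract only by the factor $1/4$, instead of a factor of order $1/\tau$. The step size need not shrink with this factor. The rate factor is $1-\alpha\mu$, and the multiplier $1000L/\mu$ on the initial consensus error disappears.
\end{itemize}
The separate theorem on the consensus problem, \cite[Theorem 2.1]{SBB}, is not an ingredient of the main theorem and is not treated here.

\subsection{Literature Review}

The proof in \cite{SBB} has the same outline as the fixed-network analysis of Koloskova, Lin and Stich \cite{KLS}. It estimates products of $2\times2$ block matrices and bounds gradient increments by consensus errors and function gaps. It then solves a delayed recursion with an imported lemma, proves a descent inequality in function values, and combines the two through a weighted double sum.

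The closest recent work, and the simplest earlier analysis of this iteration under window contraction that we know of, is by Alghunaim \cite{Alg}. He builds a time-varying quadratic norm from an infinite series of matrix products, rescales the tracking variable, derives coupled one-step recursions, and merges them into a Lyapunov function. His results allow gradient noise, which ours do not. His strongly convex theorem assumes $\alpha=\mathcal O(\sqrt{\mu/L}/(L\tau^2))$ and so, as stated, does not contain the theorem of \cite{SBB}. The factor $\sqrt{\mu/L}$ is absent from his sublinear result for convex problems, and from the fixed-network result of Alghunaim, Cai and Sayed \cite[Theorem 1]{ACS}. Both papers already write the disagreement as a linear system driven by the gradients centered at the solution, and \cite{ACS} also uses exponentially weighted gains of that system. Compared with \cite{Alg}, our proof needs no norm adapted to the matrices, no coupled inequalities and no descent lemma in function values.

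The other ingredients also have precedents. Nedi\'c, Olshevsky and Shi \cite{NOS} proved linear convergence of gradient tracking over time-varying graphs through a cycle of small-gain estimates in an exponentially weighted maximum norm, with a step size that depends on $L/\mu$ and $n$. Lemma~\ref{lem:avg} is a sum-of-squares version of their consensus estimates. Unweighted sums of squares were used for gradient tracking by Xu et al.\ \cite{Xu}. Exponential weighting and passivity are classical tools for feedback systems \cite{DV}. Lessard, Recht and Packard \cite{LRP} analyze first-order methods as linear systems in feedback with a gradient that satisfies a quadratic inequality, and \cite{Han,VL} use this view to obtain computational certificates for gradient tracking. What is new here is the combination: in a weighted sum-of-squares norm, the consensus estimate can be inserted directly into the cocoercivity inequality, and this finishes the proof.

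\subsection{Organization}
Section~\ref{sec:cons} sets up the network model and proves the estimate for perturbed averaging. Section~\ref{sec:opt} recalls \texttt{AC-GT} and proves its convergence. Section~\ref{sec:conc} concludes.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. For $\x=[x_1,\dots,x_n]\in\R^{nd}$, let $\gf(\x):=[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$ and $\bar x:=\frac1n\sum_i x_i$. The matrices
\[
\J:=\tfrac1n 1_n1_n^T\otimes I_d,\qquad \PP:=I_{nd}-\J
\]
are complementary orthogonal projections, and $\bar\x:=\J\x=[\bar x,\dots,\bar x]$. The solution of \eqref{prob} is $x^*$, and $\x^*:=[x^*,\dots,x^*]$. All vector sequences are zero at negative indices.

\section{Consensus over Time-Varying Networks}\label{sec:cons}

This section concerns averaging alone. Throughout the paper we fix an integer window length $\tau\ge1$, denoted $\hat\tau$ in \cite{SBB}, and an integer horizon $k\geq1$.

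\subsection{Network Model}

At iteration $t$ the nodes mix with $\Q_t=Q_t\otimes I_d$. Write $\Q[s:t]:=\Q_{t-1}\cdots\Q_s$, with $\Q[t:t]:=I_{nd}$.

\begin{assumption}[Window contraction]\label{as:net}
Each $Q_t\in\R^{n\times n}$ is doubly stochastic, and $\|\Q[t-\tau:t]-\J\|\le\frac14$ whenever $\tau\le t\le k$.
\end{assumption}

Double stochasticity gives $\|\Q_t\|\le1$ and $\J\Q_t=\Q_t\J=\J$. All our estimates hold along each realization of the matrices. The matrices may therefore be random and depend on the iterates, as they do under pruning.

\subsection{Convergence Analysis}

Let $\lambda\in(0,1]$ satisfy $\lambda^\tau\ge\frac9{16}$. We measure a sequence $z=(z_t)$ up to the horizon by the weighted Euclidean norm
\[
\wn{z}:=\Big(\sum_{t=0}^{k-1}\lambda^{-t}\|z_t\|^2\Big)^{1/2}.
\]
Shifting the summation index shows that a short delay costs little:
\begin{equation}\label{delay}
\wn{(z_{t-j})_t}\le\lambda^{-j/2}\wn{z}\le\tfrac43\wn{z},\qquad 0\le j\le\tau .
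\end{equation}

\begin{lem}\label{lem:avg}
Suppose that Assumption~\ref{as:net} holds. Let $z_0=w_0$ and $z_t=\Q_{t-1}z_{t-1}+w_t$ for $t\ge1$, and suppose that $\J z_t=0$ for all $t$. Then $\wn{z}\le2\tau\wn{w}$.
\end{lem}

\begin{proof}
For $\tau\le t<k$, unrolling $\tau$ steps and using $\J z_{t-\tau}=0$ gives
\[
z_t=(\Q[t-\tau:t]-\J)z_{t-\tau}+\sum_{j=0}^{\tau-1}\Q[t-j:t]\,w_{t-j}.
\]
For $t<\tau$ we have $z_t=\sum_{j=0}^{t}\Q[t-j:t]\,w_{t-j}$. In both cases $\|z_t\|\le\frac14\|z_{t-\tau}\|+\sum_{j=0}^{\tau-1}\|w_{t-j}\|$. The triangle inequality and \eqref{delay} yield $\wn{z}\le\frac13\wn{z}+\frac43\tau\wn{w}$, which is the claim.
\end{proof}

\section{Decentralized Optimization with \texttt{AC-GT}}\label{sec:opt}

Starting from any $\x_0$ and from $\y_0=\gf(\x_0)$, the method of \cite{SBB} iterates
\begin{equation}\label{alg}
\x_{t+1}=\Q_t(\x_t-\alpha\y_t),\qquad
\y_{t+1}=\hat\Q_t\y_t+\gf(\x_{t+1})-\gf(\x_t),
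\end{equation}
where $\Q_t$ and $\hat\Q_t$ are the mixing matrices of two pruned graphs. The pruning rule plays no further role.

\begin{assumption}[Objective functions]\label{as:f}
Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

We use this assumption through strong monotonicity and cocoercivity \cite[Section 2.1]{Nes}: for all $a,b\in\R^d$,
\begin{equation}\label{convex}
\langle\nabla f_i(a)-\nabla f_i(b),a-b\rangle\ge
\max\Big\{\mu\|a-b\|^2,\ \tfrac1L\|\nabla f_i(a)-\nabla f_i(b)\|^2\Big\}.
\end{equation}

\subsection{Convergence Analysis}

Define the optimization error, the two consensus errors and the centered gradient step by
\[
e_t:=\bar\x_t-\x^*,\qquad u_t:=\PP\x_t,\qquad v_t:=\alpha\PP\y_t,\qquad g_t:=\alpha\big(\gf(\x_t)-\gf(\x^*)\big).
\]
Induction on \eqref{alg} gives $\J\y_t=\J\gf(\x_t)$, and optimality of $x^*$ gives $\J\gf(\x^*)=0$. Hence $\alpha\J\y_t=\J g_t$. Applying $\J$ and $\PP$ to \eqref{alg}, and noting that $\J e_t=e_t$, we obtain
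\begin{equation}\label{dyn}
e_{t+1}=\J(e_t-g_t),\qquad
u_{t+1}=\Q_tu_t-\Q_tv_t,\qquad
v_{t+1}=\hat\Q_tv_t+\PP(g_{t+1}-g_t).
\end{equation}
The last two recursions have the form treated in Lemma~\ref{lem:avg}.

\begin{lem}\label{lem:cons}
Suppose that $(\Q_t)$ and $(\hat\Q_t)$ satisfy Assumption~\ref{as:net}, and let $B:=2\|u_0\|+6\tau\|v_0\|$. Then $\wn{u}\le\tau B+18\tau^2\wn{g}$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:avg} to $u$, with $w_0=u_0$ and $w_t=-\Q_{t-1}v_{t-1}$ for $t\ge1$. Then apply it to $v$, with $w_0=v_0$ and $w_t=\PP(g_t-g_{t-1})$ for $t\ge1$. By \eqref{delay},
\begin{align*}
\wn{u}&\le2\tau\big(\|u_0\|+\tfrac43\wn{v}\big)\le2\tau\|u_0\|+3\tau\wn{v},\\
\wn{v}&\le2\tau\big(\|v_0\|+\tfrac73\wn{g}\big)\le2\tau\|v_0\|+6\tau\wn{g}.
\end{align*}
Substitute the second line into the first.
\end{proof}

\begin{thm}\label{thm}
Suppose that: $(i)$ Assumption~\ref{as:f} holds, $(ii)$ $(\Q_t)$ and $(\hat\Q_t)$ satisfy Assumption~\ref{as:net}, and $(iii)$ $0<\alpha\le1/(80L\tau^2)$. Then the iterates \eqref{alg} satisfy
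\begin{equation}\label{main}
\|\bar x_k-x^*\|^2\le(1-\alpha\mu)^k\|\bar x_0-x^*\|^2
+\frac{(1-\alpha\mu)^{k-1}}{n}\Big(\|\x_0-\bar\x_0\|^2+\tau^2\alpha^2\|\y_0-\bar\y_0\|^2\Big).
\end{equation}
\end{thm}

\begin{proof}
Take $\lambda:=1-\alpha\mu$, which is admissible because $\lambda^\tau\ge1-\tau\alpha\mu\ge\frac{79}{80}$. Add the two bounds in \eqref{convex} and sum over the nodes. Since $\x_t-\x^*=e_t+u_t$ with $e_t\perp u_t$, and since $1/(\alpha L)\ge80\tau^2$, this gives
\[
2\langle g_t,e_t+u_t\rangle\ge\alpha\mu\|e_t\|^2+80\tau^2\|g_t\|^2 .
\]
By the first recursion in \eqref{dyn} and $\tau\ge1$, it follows that
\[
\|e_{t+1}\|^2\le\|e_t\|^2-2\langle g_t,e_t\rangle+\|g_t\|^2
\le\lambda\|e_t\|^2+2\langle g_t,u_t\rangle-79\tau^2\|g_t\|^2 .
\]
Multiply by $\lambda^{-t}$ and sum over $0\le t<k$. The terms in $e_t$ telescope. Using the Cauchy--Schwarz inequality and Lemma~\ref{lem:cons}, and then maximizing the quadratic in $\wn{g}$, we get
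\begin{equation}\label{sum}
\begin{aligned}
\lambda^{1-k}\|e_k\|^2-\lambda\|e_0\|^2
&\le2\wn{g}\wn{u}-79\tau^2\wn{g}^2\\
&\le2\tau B\wn{g}-43\tau^2\wn{g}^2\ \le\ B^2/43 .
\end{aligned}
\end{equation}
Finally, $B^2\le40(\|u_0\|^2+\tau^2\|v_0\|^2)$ by Cauchy--Schwarz, and $\|e_t\|^2=n\|\bar x_t-x^*\|^2$. Multiplying \eqref{sum} by $\lambda^{k-1}/n$ proves \eqref{main}.
\end{proof}

The main theorem of \cite{SBB} is a special case. Its statement there also assumes a connected reference graph, which we do not need.

\begin{cor}[Main theorem of \cite{SBB}]\label{cor}
Suppose that Assumption~\ref{as:f} holds and that the matrices $\hat\Q_t=\Q_t$ are doubly stochastic. Let $k\ge0$, and suppose that
\[
\rho':=2(1+\tau^2)\max_{\tau\le t\le k}\|\Q[t-\tau:t]-\J\|^2<\frac14,
\qquad 0<\alpha<\min\Big\{1,\frac{\sqrt{\rho'}}{58L\tau^2}\Big\}.
\]
Then
\[
\|\bar x_k-x^*\|^2\le\Big(1-\frac{\alpha\mu}4\Big)^k
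\bigg(\|\bar x_0-x^*\|^2+\frac{1000L(1+\tau^2)}{\mu n(1-\frac{\alpha\mu}4)}
\Big(\|\x_0-\bar\x_0\|^2+\alpha^2\|\y_0-\bar\y_0\|^2\Big)\bigg).
\]
If $k<\tau$, the maximum is over an empty set, and $\rho'$ may be given any value in $(0,\frac14)$.
\end{cor}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, the condition $\rho'<\frac14$ implies Assumption~\ref{as:net}, because $2(1+\tau^2)\ge4$. It also gives $\alpha<1/(116L\tau^2)$. So \eqref{main} holds. Now use $0<1-\alpha\mu\le1-\alpha\mu/4$ and $1\le\tau^2\le1000L(1+\tau^2)/\mu$.
\end{proof}

\begin{remark}
Three comments complete the comparison with \cite{SBB}.
\begin{itemize}
\item \emph{Step size.} The last step of the proof in the September 2023 version of \cite{SBB} needs $192000\,\alpha^4L^4(1+\tau^2)\tau/\mu\le\alpha$. The stated bound on $\alpha$ does not imply this when $L/\mu$ is large. Corollary~\ref{cor} shows that the theorem nevertheless holds on the whole stated range.

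\item \emph{Choice of window.} Suppose that every product of $m$ consecutive mixing matrices is within $1-\sigma$ of $\J$ in norm, where $0<\sigma\le1$. Any two such products satisfy $(W-\J)(W'-\J)=WW'-\J$, so Assumption~\ref{as:net} holds with $\tau=m\lceil(\ln4)/\sigma\rceil$. With $\alpha=1/(80L\tau^2)$, the right-hand side of \eqref{main} decreases by a factor $\epsilon$ in $\mathcal O\big(\frac{Lm^2}{\mu\sigma^2}\log\frac1\epsilon\big)$ iterations. For a fixed symmetric matrix with spectral gap $\sigma$, this is the complexity derived in \cite{SBB}, without its logarithmic factors in $1/\sigma$.

\item \emph{Individual nodes.} Suppose that Assumption~\ref{as:net} holds for every horizon. By \eqref{sum}, $43\tau^2\wn{g}^2\le\|e_0\|^2+2\tau B\wn{g}$, so $\wn{g}$ is bounded independently of $k$. By Lemma~\ref{lem:cons}, so is $\wn{u}$. Hence $\|\x_t-\x^*\|^2=\mathcal O((1-\alpha\mu)^t)$, and every node converges at the rate of the average.
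\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:conc}

Linear convergence of \texttt{AC-GT} rests on two facts. Averaging that mixes within $\tau$ steps amplifies mean-zero perturbations by at most $2\tau$, and gradients of smooth convex functions are cocoercive. Gradient tracking passes the gradients through two averaging recursions, which accounts for the factor $\tau^2$ in the step size. The contraction hypothesis enters only through Lemma~\ref{lem:avg}, so a sharper estimate for a particular pruning rule could be inserted into the same proof.

\end{document}
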